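\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A sharp width limit for physics-regularized neural networks on quasi-uniform designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physical fields are often reconstructed by fitting a neural network to point measurements while penalizing the energy of a governing equation.
For the Poisson equation, Alberts and Bilionis studied the underlying variational problem on designs with bounded mesh ratio, and left open its convergence over networks of growing size.
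We determine how fast a network with one hidden layer and unconstrained weights may grow.
With $n$ measurements in dimension $d\geq3$, a suitably regularized estimator converges on every such design if the width is $o(n^{2/(d-2)})$, for any smooth nonpolynomial activation, and if it is $o(n^{3/(d-2)})$ for ReLU.
In the plane the width may be $e^{o(n)}$.
None of these conditions can be relaxed: on the uniform grid, cosine and ReLU networks fail at the respective widths for every regularization parameter, even with exact data.
The proof gives a sampling inequality in $H^1$ of optimal order.
It rests on a bound of Szemer\'edi--Trotter type for well-spaced points and thin slabs.
\end{abstract}

\section{Introduction}

A reconstruction method that combines data with an imperfect physical model should follow the data once there are enough of them.
We examine this requirement for the model
\begin{equation}
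\label{eqn:poisson}
-\Delta u=q\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $d\geq2$ and $q\in L^2(\Omega)$.
The solution $u^0\in H^1_0(\Omega)$ minimizes the energy $E(u)=\int_\Omega\frac12|\nabla u|^2-qu$.
The ground truth $u^*\in H_0^1(\Omega)\cap C(\overline\Omega)$ may differ from $u^0$, and we observe
\[
y_i=u^*(x_i)+\gamma_i,\qquad i=1,\dots,n,
\]
with independent $\gamma_i\sim\mathcal N(0,\sigma^2)$, $\sigma\geq0$.
Since $2E(u)-2E(u^0)=\|\nabla(u-u^0)\|_{L^2}^2$, least squares with an energy penalty amounts to minimizing
\begin{equation}
\label{eqn:loss}
\mathcal L_n(u)=\frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\eta_n\|\nabla(u-u^0)\|_{L^2(\Omega)}^2,\qquad\eta_n>0.
\end{equation}

Alberts and Bilionis~\cite{AB} relate this loss to regression with a Brownian bridge prior.
Their convergence theorem concerns $d=1$, with data on a uniform grid or on any design with bounded mesh ratio.
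In~\cite[Sec.~4.4]{AB} they explain why a network of fixed architecture cannot be expected to inherit this convergence, and they leave the case of growing architectures open.

For $d\geq2$, universal approximation does not settle the question.
Points have zero capacity, so any data can be fitted by adding spikes of negligible energy to $u^0$, as is well known in semi-supervised learning~\cite{NSZ}.
The architecture has to grow, but slowly enough to exclude such spikes.
The usual tool for deterministic designs is a sampling inequality~\cite{NWW}, which underlies the Gaussian process theory~\cite{Teck} used in~\cite{AB}.
It requires more than $d/2$ square-integrable derivatives, and the energy controls only one.

The closest results for networks restrict the parameters in some way.
Doum\`eche, Biau and Boyer~\cite{DBB} show that physics-informed networks can overfit, and recover convergence by adding a ridge penalty on the weights and a Sobolev penalty.
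Bernstein and norm discretization inequalities for shallow ReLU$^k$ networks were recently obtained in~\cite{LMX1,LMX2}, for prescribed hidden parameters.
Here all parameters are free, so neurons may nearly coincide and carry large coefficients that cancel.
The design is also deterministic, so the neurons may align with it.
Alignment turns out to determine the answer, and the uniform grid is the worst case.

Two earlier ideas enter the proof.
The first is the use of a Christoffel function as a reproducing filter, which Ostrovskii~\cite[Proposition~2.1]{Ost} introduced for finite-dimensional shift-invariant spaces of sequences.
The second is the high--low frequency method of Guth, Solomon and Wang~\cite{GSW} for counting incidences in well-spaced configurations.
Our lower bound uses aliasing, whose role in overparameterized linear regression is described in~\cite{MVSS}.

\subsection{Contributions}

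Write $W$ for the width of the hidden layer. The results are as follows.
\begin{enumerate}
\item We prove that the network estimator converges to $u^*$ in $H^1$, on every design with bounded mesh ratio, if $W\to\infty$, $\eta_n\to0$ slowly enough, and
\begin{equation}
\label{eqn:thresholds}
\begin{array}{l|cc}
 & d=2 & d\geq3\\ \hline
\text{any nonpolynomial $C^1$ activation} & \log W=o(n) & W=o(n^{2/(d-2)})\\
\text{ReLU activation} & \log W=o(n) & W=o(n^{3/(d-2)}).
\end{array}
\end{equation}
\item We show that every entry of eq.~(\ref{eqn:thresholds}) is necessary on the uniform grid, the first row for the cosine activation.
Beyond these widths, an estimator can fit both the data and a wrong physical model.
\item We prove a sampling inequality in $H^1$ for arbitrary sums of $W$ ridge functions, and a stronger one for ReLU networks.
Both have the optimal order in $n$ and $W$.
\item We bound the measure of the set of thin slabs that contain many points of a well-spaced set, in every dimension and without logarithmic losses.
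\end{enumerate}

\subsection{Outline}

Sec.~\ref{sec:prelim} defines the designs and the estimator.
The sampling inequality is proved in Sec.~\ref{sec:sampling}, and convergence is deduced in Sec.~\ref{sec:conv}.
Sec.~\ref{sec:model} contains the lower bounds.
The proof of the slab estimate is in Appendix~\ref{apdx:slabs}.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$ for the empirical inner product, with seminorm $\|\cdot\|_n$.
The Fourier transform of a measure is $\hat\ell(\xi)=\int e^{-i\xi\cdot x}d\ell(x)$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.
Throughout, $h=n^{-1/d}$.

\begin{definition}[Quasi-uniform design]
Designs $X_n=\{x_1,\dots,x_n\}\subset\overline\Omega$ are \emph{quasi-uniform} if there is $c_0\in(0,1]$, independent of $n$, such that $|x_i-x_j|\geq c_0h$ for $i\neq j$ and the balls $B(x_i,h/c_0)$ cover $\Omega$.
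\end{definition}

This is equivalent to the bounded mesh ratio assumed in~\cite{AB}, and all designs below have this property.
Constants $c,C>0$ may depend on $d$ and $c_0$, but never on $n$, $W$ or the network parameters.
Comparing volumes shows that, for every affine subspace $F$ of dimension $j<d$,
\begin{equation}
\label{eqn:packing}
\#\{x\in X_n:\operatorname{dist}(x,F)\leq s\}\leq C_0\,n(s+h)^{d-j}.
\end{equation}
We also need a standard inequality of large sieve type.

\begin{lemma}
\label{lem:sieve}
Let $\ell_1=n^{-1}\sum_ic_i\delta_{x_i}$ with $|c_i|\leq1$.
Then $\int_{|\zeta|\leq m}|\hat\ell_1(\zeta)|^2d\zeta\leq Cm^d/n$ for $m\geq1/h$.
\end{lemma}
\begin{proof}
The integral is at most
$e\int e^{-|\zeta|^2/m^2}|\hat\ell_1|^2d\zeta\leq Cm^dn^{-2}\sum_{i,j}e^{-m^2|x_i-x_j|^2/4}$.
By separation, the sum over $j$ is bounded for each $i$.
\end{proof}

\begin{definition}[Ridge sums and networks]
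A \emph{ridge sum of width $W$} is a function $v(x)=\sum_{j=1}^Wg_j(\omega_j\cdot x)$ with continuous profiles $g_j$.
A \emph{network of width $W$} with activation $\phi$ is a ridge sum of the form
\[
v(x)=\sum_{j=1}^Wa_j\phi(\omega_j\cdot x+t_j),\qquad a_j,t_j\in\R,\quad\omega_j\in\R^d.
\]
The activation is either the ReLU, $\phi(t)=t_+$, or a $C^1$ function that is not a polynomial.
\end{definition}

As in~\cite{LLF}, we impose the boundary condition with a factor, here $b(x)=\prod_{l=1}^dx^{(l)}(1-x^{(l)})$, where $x^{(l)}$ denotes a coordinate.
Let $\mathcal N_W\subset H^1_0(\Omega)$ be the set of products $bv$, where $v$ is a network of width $W$.
The infimum of the loss need not be attained, so a \emph{network estimator} will mean any measurable choice of $\hat u_n\in\mathcal N_{W_n}$ with
\begin{equation}
\label{eqn:estimator}
\mathcal L_n(\hat u_n)\leq\inf_{u\in\mathcal N_{W_n}}\mathcal L_n(u)+\eta_n/n.
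\end{equation}

\begin{proposition}
\label{prop:density}
The error $A(W)=\inf_{u\in\mathcal N_W}\big(\|u-u^*\|_\infty+\|\nabla(u-u^*)\|\big)$ tends to zero as $W\to\infty$.
\end{proposition}
\begin{proof}
By mollifying $\operatorname{sign}(u^*)(|u^*|-t)_+$ for small $t$, we may assume $u^*\in C_c^\infty(\Omega)$.
Then $u^*/b$ is smooth.
Networks with a nonpolynomial $C^1$ activation are dense in $C^1$ on compact sets~\cite[Theorem~4.1]{Pinkus}.
For the ReLU, first approximate by a cosine network, and then interpolate each profile by a piecewise linear function.
\end{proof}

\section{A sampling inequality for shallow networks}
\label{sec:sampling}

We will show that the values of a network at the data points stay close, on average, to its local means.
Let $\kappa_h$ be the uniform probability density on $B(0,h)$, and let $\bar v_i=(v*\kappa_h)(x_i)$.
We treat arbitrary ridge sums (the \emph{general case}) and ReLU networks together, by setting
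\begin{equation}
\label{eqn:eps}
R=\begin{cases}W^{1/d},&\text{general case},\\ \max\{1,(Wh)^{1/(d+1)}\},&\text{ReLU case},\end{cases}
\qquad
\eps=\begin{cases}h\sqrt{\log(2R)},&d=2,\\ hR^{(d-2)/2},&d\geq3.\end{cases}
\end{equation}
The conditions in eq.~(\ref{eqn:thresholds}) say exactly that $\eps\to0$.

\subsection{Reproducing filters}

The Fourier transform of a ridge sum is carried by $W$ lines.
The next lemma localizes this fact in space, with no separation condition on the lines.
It adapts the construction of~\cite{Ost} to an infinite-dimensional space, using the polynomial structure of ridge functions on a ball~\cite{LS}.

\begin{lemma}
\label{lem:filter}
Let $D\geq2$, $0<\rho\leq1$, and $\omega_1,\dots,\omega_W\in\R^D$.
There is a continuous $p:\R^D\to[0,1]$ such that:
\begin{enumerate}
\item[(a)] $p(t\omega_j)=1$ for all $t\in\R$ and all $j$;
\item[(b)] $p$ is the Fourier transform of a distribution supported in $\overline{B(0,\rho)}$;
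\item[(c)] $\int_{|\xi|\leq m}p(\xi)d\xi\leq C_{D,\rho}Wm$ for all $m\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give $B=B(0,\rho/2)$ its uniform probability measure, so that $e_\xi(x)=e^{i\xi\cdot x}$ is a unit vector in $L^2(B)$.
Let $\Pi$ be the orthogonal projection onto the closed span of all the $e_{t\omega_j}$, and put $p(\xi)=\|\Pi e_\xi\|_{L^2(B)}^2$.
Then $0\leq p\leq1$ and (a) holds.
If $(f_l)$ is an orthonormal basis of the range of $\Pi$, then $p(\xi)=\sum_l|\langle f_l,e_\xi\rangle|^2$.
Each term is the Fourier transform of a function supported in $\overline{B-B}$.
The partial sums converge boundedly, hence as tempered distributions, and (b) follows.

Let $Q$ be the orthogonal projection onto the polynomials of degree less than $L=\lceil e^2m\rceil$.
Conditional expectation given $\omega\cdot x$ leaves this space invariant.
Indeed, in coordinates $x=(t,x')$ with $t$ along $\omega$, it sends a monomial $t^a(x')^\alpha$ to a multiple of $t^a(\rho^2/4-t^2)^{|\alpha|/2}$, and the multiple is zero for odd $|\alpha|$.
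Being an orthogonal projection, it therefore commutes with $Q$.
So $Q$ maps functions of $\omega_j\cdot x$ to polynomials in $\omega_j\cdot x$, and $Q\Pi$ has rank at most $WL$.

The adjoint $\Pi Q$ is thus a contraction of rank at most $WL$.
Its singular value decomposition and Plancherel's theorem give
\[
\int_{\R^D}\|\Pi Qe_\xi\|_{L^2(B)}^2\,d\xi\leq(2\pi)^DWL/|B|.
\]
For $|\xi|\leq m$, Taylor's formula gives $\|(I-Q)e_\xi\|_{L^2(B)}\leq m^L/L!\leq e^{-L}$.
Integrating $p(\xi)\leq2\|\Pi Qe_\xi\|_{L^2(B)}^2+2e^{-2L}$ proves (c).
\end{proof}

\begin{lemma}
\label{lem:dual}
Let $p:\R^D\to[0,1]$ satisfy (a) and (b).
Let $\ell$ be a finite signed measure with compact support, and let the open set $U$ contain the closed $2\rho$-neighborhood of that support.
Every ridge sum $V\in H^1(U)$ with directions $\omega_1,\dots,\omega_W$ satisfies
\[
\Big|\int V\,d\ell\Big|^2\leq C_{D,\rho}\|V\|_{H^1(U)}^2\int_{\R^D}|\hat\ell(\xi)|^2\,\frac{p(\xi)}{\langle\xi\rangle^2}\,d\xi.
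\]
\end{lemma}
\begin{proof}
The distribution $F$ with $\hat F=p\hat\ell$ is supported within distance $\rho$ of the support of $\ell$.
Suppose first that the profiles of $V$ are smooth.
We may cut them off outside a large interval.
Fourier inversion in one variable and (a) then give $\langle F,V\rangle=\int V\,d\ell$.
Choose $\psi\in C_c^\infty(U)$ equal to one near the support of $F$, with $0\leq\psi\leq1$ and $|\nabla\psi|\leq C/\rho$.
The claim follows from $|\langle F,V\rangle|\leq\|F\|_{H^{-1}(\R^D)}\|\psi V\|_{H^1(\R^D)}$ and $p^2\leq p$.
For general $V$, pass to the limit along mollifications, which are ridge sums with the same directions.
\end{proof}

\subsection{Slabs that contain many data points}

A ridge function affects many data points at low cost when they lie near one of its level sets.
We need to know how often this can happen.
Identify $\xi=(\zeta,\tau)\in\R^d\times\R$ with the affine function $\xi(x)=\zeta\cdot x+\tau$.
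For $\zeta\neq0$ and $w>0$, define
\[
S_w(\xi)=\{x\in X_n:|\xi(x)|\leq w|\zeta|\},\qquad\nu_w(\xi)=\#S_w(\xi).
\]
Thus $\nu_w$ counts the points within distance $w$ of a hyperplane.
Let $\mu$ be the product of surface measure and Lebesgue measure on $\mathbb S^{d-1}\times\R$.
If $f\geq0$ is homogeneous of degree zero, polar coordinates give
\begin{equation}
\label{eqn:polar}
\int_{a\leq|\zeta|<a'}f(\xi)\,d\xi=\frac{(a')^{d+1}-a^{d+1}}{d+1}\int f\,d\mu.
\end{equation}

\begin{theorem}[Slab estimate]
\label{thm:slabs}
There are constants $C_2,C$ such that, for every integer $2\leq k\leq d$, every $w>0$, and every $r\geq C_2\max\{nw,h^{2-k}\}$,
\[
\mu\{\nu_w\geq r\}\leq C\,\frac{(nw)^k}{r^{k+1}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apdx:slabs}.
\end{proof}

A slab and its perturbations of size $w$ occupy $\mu$-measure of order $w^d$.
For $k=d$, the estimate therefore corresponds to $n^d/r^{d+1}$ distinct slabs.
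This is the main term in the bound of Elekes and T\'oth~\cite{ET} for exact, nondegenerate hyperplanes.
Related estimates for tubes, with a small power loss in the thickness, are proved in~\cite{GSW,Brad}.
Such a loss would prevent us from reaching the endpoints in eq.~(\ref{eqn:thresholds}).
Summing Theorem~\ref{thm:slabs} over the levels $2^jr$ gives the form we use:
\begin{equation}
\label{eqn:tail}
\int\nu_w^2\,\one\{\nu_w\geq r\}\,d\mu\leq C(nw)^kr^{1-k}.
\end{equation}

\subsection{Point values and local means}

\begin{theorem}[Sampling inequality]
\label{thm:sampling}
Let $K$ be compact and $U$ open, with $K\subset U\subset\Omega$.
There are $C$ and $n_0$, depending only on $d,c_0,K,U$, with the following property.
If $n\geq n_0$, $v\in H^1(U)$ is a ridge sum or a ReLU network of width $W$, and the corresponding number $\eps$ in eq.~(\ref{eqn:eps}) is at most one, then
\[
\frac1n\sum_{x_i\in K}|v(x_i)-\bar v_i|\leq C\eps\|v\|_{H^1(U)}.
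\]
\end{theorem}
\begin{proof}
Let $c_i=\operatorname{sign}(v(x_i)-\bar v_i)\one\{x_i\in K\}$, and put
\[
\ell_1=\frac1n\sum_ic_i\delta_{x_i},\qquad\ell_2=\ell_1*\kappa_h,\qquad\ell=\ell_1-\ell_2.
\]
We must bound $\int v\,d\ell$.
For large $n$, the support of $\ell$ lies in a fixed compact subset of $U$.
By separation, $\ell_2$ has a uniformly bounded density.

\emph{Step 1: reduction to an integral over affine functions.}
Fix a nonnegative $\chi\in C_c^\infty(1,2)$ with $\int s\chi(s)ds=1$, and define
\[
H_\ell(\zeta,\tau)=\int\chi(s)e^{-is\tau}\hat\ell(s\zeta)\,ds=\int\hat\chi(\zeta\cdot x+\tau)\,d\ell(x).
\]
By Plancherel's theorem,
\begin{equation}
\label{eqn:planch}
\int|H_\ell(\zeta,\tau)|^2d\tau=2\pi\int\chi(s)^2|\hat\ell(s\zeta)|^2ds.
\end{equation}
We claim that
\begin{equation}
\label{eqn:reduction}
\Big|\int v\,d\ell\Big|^2\leq C\|v\|_{H^1(U)}^2\int_{\R^{d+1}}|H_\ell|^2P\,d\xi,
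\qquad
P(\xi)=\begin{cases}p(\zeta)\langle\zeta\rangle^{-2},&\text{general case},\\ p(\xi)\langle\xi\rangle^{-2},&\text{ReLU case}.\end{cases}
\end{equation}
Here $p$ comes from Lemma~\ref{lem:filter}, with $D=d$ or $D=d+1$ respectively, and with a small $\rho$ depending on $K$ and $U$.

In the general case, $p(\cdot/s)$ satisfies (a) and (b) for every $s\in[1,2]$.
Apply Lemma~\ref{lem:dual} to this function, substitute $\zeta\mapsto s\zeta$, and average with weight $\chi(s)^2$.
Then eq.~(\ref{eqn:planch}) gives the claim.

In the ReLU case, use the standard homogeneous extension
\[
V(x,s)=s\,v(x/s)=\sum_ja_j(\omega_j\cdot x+t_js)_+,\qquad s>0.
\]
It is a ridge sum of width $W$ in $\R^{d+1}$.
Its $H^1$ norm on $\{(sx,s):x\in U,\ 1/2<s<3\}$ is at most $C\|v\|_{H^1(U)}$.
Let $\tilde\ell$ be the image of $d\ell(x)\,\chi(s)ds$ under $(x,s)\mapsto(sx,s)$.
Then $\int V\,d\tilde\ell=\int v\,d\ell$, and the Fourier transform of $\tilde\ell$ is $H_\ell$.
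Lemma~\ref{lem:dual} again gives the claim.

It remains to bound the integral in eq.~(\ref{eqn:reduction}) by $C\eps^2$.
Note that $P\leq\langle\zeta\rangle^{-2}$ in both cases.

\emph{Step 2: low frequencies.}
Set $m_1=R/h$ if $d\geq3$, and $m_1=R^3/h$ if $d=2$.
We have $|\hat\ell(\zeta)|\leq\min\{2,h|\zeta|\}|\hat\ell_1(\zeta)|$.
By eq.~(\ref{eqn:planch}) and Lemma~\ref{lem:sieve},
\[
\int_{|\zeta|<m_1}|H_\ell|^2P\,d\xi
\leq C\int_{|\zeta|\leq2m_1}\frac{|\hat\ell(\zeta)|^2}{\langle\zeta\rangle^2}\,d\zeta
\leq Ch^2\sum_{1\leq2^j\leq2m_1h}2^{j(d-2)}\leq C\eps^2.
\]
Also, eq.~(\ref{eqn:planch}) for $\ell_2$ gives $\int_{|\zeta|\geq m_1}|H_{\ell_2}|^2P\,d\xi\leq Cm_1^{-2}\|\ell_2\|_{L^2}^2\leq Ch^2$.
Only the high frequencies of $\ell_1$ are left.

\emph{Step 3: slabs with few points.}
The decay of $\hat\chi$ gives $|H_{\ell_1}|\leq CG$, where
\[
G(\xi)=\frac1n\sum_{l\geq0}8^{-l}n_l(\xi),\qquad n_l(\xi)=\#\{i:|\xi(x_i)|\leq2^l\}.
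\]
For each $\zeta$ we have $\int G(\zeta,\tau)d\tau\leq C$.
Consider the shells $\mathcal A_m=\{\xi:m\leq|\zeta|<2m\}$, where $m=\theta m_1$ and $\theta=1,2,4,\dots$.
On $\mathcal A_m$ we have $n_l\leq\nu_{2^l/m}$.
If $0\leq G'\leq\min\{G,g\}$ on $\mathcal A_m$ for a constant $g$, then
\begin{equation}
\label{eqn:poor}
\int_{\mathcal A_m}(G')^2P\,d\xi\leq\begin{cases}CgW/m,&\text{general case},\\ Cg^2W/m,&\text{ReLU case}.\end{cases}
\end{equation}
For the first bound, use $(G')^2\leq gG$, integrate in $\tau$, and apply (c).
For the second, (c) and a dyadic sum give $\int_{|\xi|\geq m}p(\xi)|\xi|^{-2}d\xi\leq CW/m$.

This already settles $d=2$.
There eq.~(\ref{eqn:packing}) gives $G\leq Ch$ on every shell.
The sum of eq.~(\ref{eqn:poor}) over the shells is at most $ChW/m_1$ or $Ch^2W/m_1$, respectively, and each is $O(h^2)$ by the choice of $m_1$.

Now let $d\geq3$, so that $\eps^2=m_1^{d-2}/n$.
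On $\mathcal A_m$, put
\[
r_l=C_2\,2^l\theta^{1/4}n/m_1,
\]
and split $G=G'+G''$, where $G'$ collects the terms with $n_l<r_l$.
Then $G'\leq C\theta^{1/4}/m_1$.
By the definition of $R$, we have $W=m_1^d/n$ in the general case and $W\leq m_1^{d+1}/n$ in the ReLU case.
In either case, eq.~(\ref{eqn:poor}) yields
\begin{equation}
\label{eqn:poor2}
\int_{\mathcal A_m}(G')^2P\,d\xi\leq C\eps^2\theta^{-1/2}.
\end{equation}

\emph{Step 4: slabs with many points.}
Since $\eps\leq1$, we have $R\leq h^{-2}$, and hence $n/m_1\geq h^{3-d}$.
So eq.~(\ref{eqn:tail}) applies with $k=d-1$, $w=2^l/m$ and $r=r_l$.
Together with eq.~(\ref{eqn:polar}), it gives
\[
\int_{\mathcal A_m}n_l^2\,\one\{n_l\geq r_l\}\,d\xi
\leq Cm^{d+1}\Big(\frac{2^ln}{m}\Big)^{d-1}r_l^{2-d}
\leq C\,2^lnm^d\,\theta^{-5(d-2)/4}.
\]
By Minkowski's inequality in $l$,
\begin{equation}
\label{eqn:rich}
\int_{\mathcal A_m}(G'')^2P\,d\xi\leq C\,\frac{m^{d-2}}{n}\,\theta^{-5(d-2)/4}=C\eps^2\theta^{-(d-2)/4}.
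\end{equation}
Summing eqs.~(\ref{eqn:poor2}) and~(\ref{eqn:rich}) over $\theta$ completes the proof.
\end{proof}

As a consequence, a network of bounded energy that fits a continuous function at the data points also fits it between them.

\begin{corollary}
\label{cor:sampling}
In the setting of Theorem~\ref{thm:sampling}, let $K'$ be a compact subset of the interior of $K$, and let $f\in C(K)$ have modulus of continuity $\operatorname{osc}_f$.
For large $n$,
\[
\|v-f\|_{L^1(K')}\leq\frac Cn\sum_{x_i\in K}|v(x_i)-f(x_i)|+C\eps\|v\|_{H^1(U)}+C\operatorname{osc}_f(h/c_0).
\]
\end{corollary}
\begin{proof}
The balls $B_i=B(x_i,h/c_0)$ that meet $K'$ cover it, lie in $K$, and have bounded overlap.
On $B_i$, write
\[
v-f=(v-\bar v_i)+(\bar v_i-v(x_i))+(v(x_i)-f(x_i))+(f(x_i)-f).
\]
Poincar\'e's inequality gives $\int_{B_i}|v-\bar v_i|\leq Ch\int_{B_i}|\nabla v|$.
Sum over $i$, and use Theorem~\ref{thm:sampling} and $h\leq C\eps$.
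\end{proof}

\section{Convergence properties}
\label{sec:conv}

We return to the estimator of eq.~(\ref{eqn:estimator}).
Let $\eps_n$ be the number in eq.~(\ref{eqn:eps}) for the width $W_n$, where the general case is used for every activation other than the ReLU.
We first control the noise.

\begin{lemma}
\label{lem:noise}
Suppose $\eps_n\to0$.
There is a deterministic sequence $\delta_n\to0$, equal to zero if $\sigma=0$, such that with probability tending to one,
\[
2|\langle\gamma,u\rangle_n|\leq\tfrac14\|u\|_n^2+\delta_n(1+\|\nabla u\|)\qquad\text{for all }u\in\mathcal N_{2W_n}.
\]
\end{lemma}
\begin{proof}
Assume $\sigma>0$.
For an integer $k\geq3$, let $K_k=[1/k,1-1/k]^d$, and let $U_k$ be the interior of $K_{2k}$.
Split $\gamma=\gamma'+\gamma''$, where $\gamma_i'=\gamma_i\one\{|\gamma_i|\leq k,\ x_i\in K_k\}$.
Then $2|\langle\gamma'',u\rangle_n|\leq\frac14\|u\|_n^2+4\|\gamma''\|_n^2$, and eq.~(\ref{eqn:packing}) gives
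\[
\mathbb E\|\gamma''\|_n^2\leq\mathbb E\big[\gamma_1^2\one\{|\gamma_1|>k\}\big]+C\sigma^2(1/k+h).
\]

Write $u=bv$, so that $\|v\|_{H^1(U_k)}\leq C(k)\|\nabla u\|$.
Doubling the width changes $\eps_n$ by a bounded factor.
Replacing $v(x_i)$ by $\bar v_i$ with Theorem~\ref{thm:sampling}, we obtain for large $n$
\[
2|\langle\gamma',u\rangle_n|\leq C(k)\big(\eps_n+\|g_n\|_{H^{-1}(\R^d)}\big)\|\nabla u\|,
\qquad g_n=\frac1n\sum_i\gamma_i'b(x_i)\kappa_h(\cdot-x_i).
\]
The $\gamma_i'$ are independent and centered.
By dominated convergence,
\[
\mathbb E\|g_n\|_{H^{-1}}^2\leq\frac{\sigma^2}{n}\|\kappa_h\|_{H^{-1}}^2=C\sigma^2\int\frac{|\hat\kappa_1(\zeta)|^2}{1+|\zeta|^2/h^2}\,d\zeta\to0.
\]
Thus $Z_{n,k}=4\|\gamma''\|_n^2+C(k)(\eps_n+\|g_n\|_{H^{-1}})$ satisfies $\lim_k\limsup_n\mathbb EZ_{n,k}=0$.
Let $k_n\to\infty$ so slowly that the preceding bounds apply and $\mathbb EZ_{n,k_n}\to0$.
Markov's inequality shows that $\delta_n=(\mathbb EZ_{n,k_n})^{1/2}$ works.
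\end{proof}

\begin{theorem}[Convergence of network estimators]
\label{thm:conv}
Let the designs be quasi-uniform, and let $W_n\to\infty$ satisfy eq.~(\ref{eqn:thresholds}).
Let $A$ and $\delta_n$ be as in Proposition~\ref{prop:density} and Lemma~\ref{lem:noise}.
If
\[
\eta_n\to0\qquad\text{and}\qquad\frac{\delta_n+A(W_n)^2}{\eta_n}\to0,
\]
then $\|\hat u_n-u^*\|_{H^1(\Omega)}\to0$ in probability.
\end{theorem}
\begin{proof}
Choose $u_n\in\mathcal N_{W_n}$ with $\|u_n-u^*\|_\infty+\|\nabla(u_n-u^*)\|\leq A(W_n)+\eta_n$.
In particular, $\|u_n-u^*\|_n^2=o(\eta_n)$.
Put $Y_n=\|\nabla(\hat u_n-u^0)\|$ and $Y=\|\nabla(u^*-u^0)\|$.
Comparing $\hat u_n$ with $u_n$ in eq.~(\ref{eqn:estimator}) gives
\[
\|\hat u_n-u^*\|_n^2+\eta_nY_n^2\leq2\langle\gamma,\hat u_n-u_n\rangle_n+\eta_n(Y^2+o(1)).
\]
On the event of Lemma~\ref{lem:noise}, it follows that
\[
\tfrac12\|\hat u_n-u^*\|_n^2+\eta_nY_n^2\leq\eta_n\big(Y^2+o(1)(1+Y_n)\big).
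\]
Hence, with probability tending to one and with deterministic $o(1)$ terms,
\[
Y_n\leq Y+o(1),\qquad\|\hat u_n-u^*\|_n\leq o(1).
\]

It suffices to show that every sequence $\hat u_n\in\mathcal N_{W_n}$ with these two properties converges to $u^*$.
Such a sequence is bounded in $H_0^1(\Omega)$.
Apply Corollary~\ref{cor:sampling} to $v=\hat u_n/b$ and $f=u^*/b$, with $\overline U\subset\Omega$.
This gives $\hat u_n\to u^*$ in $L^1_{\mathrm{loc}}(\Omega)$, and therefore weakly in $H_0^1(\Omega)$.
Since $\limsup Y_n\leq Y$, the convergence is strong.
\end{proof}

The theorem assumes no relation between $u^*$ and $q$, so it holds under arbitrary model-form error.
In three dimensions it allows $o(n^2)$ tanh neurons or $o(n^3)$ ReLU neurons, with no weight decay.

\section{On the uniform grid and model-form error}
\label{sec:model}

We now show that neither Theorem~\ref{thm:sampling} nor Theorem~\ref{thm:conv} can be improved.
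In this section, the design is the uniform grid
\[
X_n=N^{-1}\{1,\dots,N-1\}^d,\qquad n=(N-1)^d,
\]
and the activation is the cosine or the ReLU.
For the cosine, let $T(t)=\cos2\pi t$.
For the ReLU, let $T(t)=1-4\operatorname{dist}(t,\mathbb Z)$.
In both cases $T$ is Lipschitz and $1$-periodic, with mean zero and $T(0)=1$.

\begin{proposition}
\label{prop:alias}
Let $J$ be zero or a prime with $23\leq J\leq N$.
There are constants $R_0$ and $C$, depending only on $d$, such that if $R\geq R_0$, then some network $v$ of width $W$ satisfies
\[
v(x)=T(Jx^{(1)})\ \text{ for all }x\in X_n,\qquad\|v\|\leq Ch/\eps,\qquad\|v\|_{H^1(\Omega)}\leq C/\eps.
\]
\end{proposition}
\begin{proof}
For $\alpha\in\mathbb N^d$, set $k_\alpha=N\alpha+(J,0,\dots,0)$.
Then $T(k_\alpha\cdot x)=T(Jx^{(1)})$ on the grid.
Let $I_L$ be the set of $\alpha\in\{1,\dots,L\}^d$ such that $\alpha_2$ is coprime to $N\alpha_1+J$ if $J\neq0$, or to $\alpha_1$ if $J=0$.
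For $\alpha\in I_L$, the ratio of the first two coordinates of $k_\alpha$ determines $(\alpha_1,\alpha_2)$.
So no two of these vectors are parallel.

A prime $s\leq L$ other than $J$ excludes a fraction at most $s^{-1}\lceil L/s\rceil/L\leq2s^{-2}$ of all $\alpha$.
The prime $J$ excludes a fraction at most $1/23$, and primes larger than $L$ exclude nothing.
Since $\sum_{s\text{ prime}}s^{-2}<0.453$, we get $\#I_L\geq L^d/20$ for every $L\geq1$.
Summation by parts now gives
\[
S:=\sum_{\alpha\in I_L}|\alpha|^{-2}\geq\begin{cases}c\log(2L),&d=2,\\ cL^{d-2},&d\geq3.\end{cases}
\]

Define
\[
v(x)=\frac1S\sum_{\alpha\in I_L}|\alpha|^{-2}\,T(k_\alpha\cdot x).
\]
This function has the required values on the grid.
The Fourier series of $T(k_\alpha\cdot x)$ is supported on the nonzero multiples of $k_\alpha$.
The summands are therefore orthogonal in $L^2(\Omega)$, and so are their gradients.
As $|k_\alpha|\leq2N|\alpha|$, we obtain $\|v\|^2\leq1/S$ and $\|\nabla v\|^2\leq CN^2/S$.

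For the cosine, $v$ has width at most $L^d$.
For the ReLU, each summand has $O(NL)$ linear pieces on $\overline\Omega$, so $v$ agrees there with a network of width at most $CNL^{d+1}$.
In both cases $L=\lfloor cR\rfloor$ is allowed for a small $c$, and then $S\geq c'\eps^2/h^2$.
\end{proof}

Take $J=0$ and $K=[1/4,3/4]^d$.
For large $N$ and $R$,
\[
\frac1n\sum_{x_i\in K}|v(x_i)-\bar v_i|\geq c-C\|v\|\geq c/2\geq c'\eps\|v\|_{H^1(\Omega)}.
\]
So the factor $\eps$ in Theorem~\ref{thm:sampling} has the optimal order, in both cases and in every dimension.
The same networks defeat the estimator.

\begin{theorem}[Failure at and above the threshold]
\label{thm:fail}
Let the data be exact and lie on the uniform grid, and let the activation be the cosine or the ReLU.
\begin{enumerate}
\item If $W_n$ violates the corresponding condition in eq.~(\ref{eqn:thresholds}), then for every $q$ there are a Lipschitz ground truth $u^*$ and $c>0$ such that
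\[
\limsup_{n\to\infty}\|\hat u_n-u^*\|_{L^2(\Omega)}\geq c
\]
for every sequence $\eta_n>0$.
\item If $\eps_n\to\infty$, $q=0$ and $u^*=b$, then for every sequence $\eta_n>0$,
\[
\|\hat u_n-u^0\|_{H^1(\Omega)}\to0\qquad\text{and}\qquad\frac1n\sum_{i=1}^n(\hat u_n(x_i)-y_i)^2=o(\eta_n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1, pass to a subsequence on which $\eps_n$ is bounded below.
Then $R\to\infty$ in both parts.
Let $u^*(x)=b(x)T(Jx^{(1)})$, and take $v$ from Proposition~\ref{prop:alias}.
The function $bv\in\mathcal N_{W_n}$ interpolates the data, so eq.~(\ref{eqn:estimator}) gives
\[
\eta_n^{-1}\|\hat u_n-u^*\|_n^2+\|\nabla(\hat u_n-u^0)\|^2\leq\big(\|\nabla u^0\|+C/\eps_n\big)^2+1/n.
\]
With $J=0$ and $u^0=0$, this proves part 2.

For part 1, the same inequality shows that eventually $\|\nabla\hat u_n\|\leq M$, where $M$ depends neither on $J$ nor on $\eta_n$.
Since $\|\nabla u^*\|\to\infty$ as $J\to\infty$, we can fix a prime $J\geq23$ with $\|\nabla u^*\|>M$.
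The set $\{u\in H^1_0(\Omega):\|\nabla u\|\leq M\}$ is compact in $L^2(\Omega)$ and does not contain $u^*$.
It therefore lies at a positive distance from $u^*$.
\end{proof}

In part 2 the physical model is wrong, but both terms of the loss are $o(\eta_n)$.
Neither the residuals nor the energy of the fit reveal the error.
This failure does not require overparameterization.
The critical width is $o(n)$ for cosine networks when $d\geq5$, and for ReLU networks when $d\geq6$.

\section{Conclusions and outlook}

We have determined how far the convergence result of~\cite{AB} extends to shallow networks in dimension two and higher, under its own hypothesis of a bounded mesh ratio.
Theorems~\ref{thm:conv} and~\ref{thm:fail} show that eq.~(\ref{eqn:thresholds}) is the exact condition for ReLU and cosine networks.
They also show that no smooth nonpolynomial activation fails earlier than the cosine, and that no quasi-uniform design fails earlier than the uniform grid.

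The restriction to one hidden layer is essential.
For $d\geq3$, the function $\big(1-t^{-1}\sum_l\operatorname{dist}(x^{(l)},N^{-1}\mathbb Z)\big)_+$ is a ReLU network on $\overline\Omega$ with two hidden layers and $O(n^{1/d})$ neurons.
It equals one on the grid, and its squared $H^1$ norm is $O(nt^{d-2})$ as $t\to0$.

Some questions remain.
For tanh we prove only the sufficient condition, and its exact threshold may be larger.
Our lower bounds use exact data, and with noise we obtain convergence without a rate.
Finally, we have assumed that the energy is integrated exactly and that the loss is minimized globally, so quadrature and training errors are not covered.

\appendix

\section{Proof of Theorem~\ref{thm:slabs}}
\label{apdx:slabs}

We start with a second moment bound, obtained by the high--low method of~\cite{GSW}.

\begin{lemma}
\label{lem:highlow}
There is a constant $C_1$ such that $\int\nu_w^2\,\one\{\nu_w\geq C_1nw\}\,d\mu\leq Cnw$ for all $w>0$.
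\end{lemma}
\begin{proof}
Let $\ell_1=n^{-1}\sum_i\delta_{x_i}$.
Choose a real Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball, and let $\ell_2=\ell_1*h^{-d}\psi(\cdot/h)$.
By separation, the density of $\ell_2$ is bounded in absolute value by $C(1+|x|)^{-d-1}$.
Its integrals over hyperplanes are therefore uniformly bounded.
The function $f(t)=e^{1-t^2}$ dominates the indicator of $[-1,1]$.
So, for $|\omega|=1$ and a suitable $C_1$,
\[
\nu_w(\omega,\tau)\leq n\Phi(\omega,\tau)+\tfrac12C_1nw,
\qquad\Phi(\omega,\tau)=\int f\Big(\frac{\omega\cdot x+\tau}{w}\Big)d(\ell_1-\ell_2)(x).
\]
Where $\nu_w\geq C_1nw$, this gives $\nu_w\leq2n\Phi$.

The transform $\hat\ell_1-\hat\ell_2$ vanishes for $|\zeta|\leq1/h$ and is bounded by $C|\hat\ell_1|$.
Plancherel's theorem in $\tau$, polar coordinates and Lemma~\ref{lem:sieve} yield
\[
\int\Phi^2d\mu\leq Cw^2\int_{|\zeta|\geq1/h}e^{-w^2|\zeta|^2/2}\,\frac{|\hat\ell_1(\zeta)|^2}{|\zeta|^{d-1}}\,d\zeta
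\leq\frac{Cw^2}{n}\sum_{m=2^j/h,\ j\geq0}m\,e^{-w^2m^2/2}\leq\frac{Cw}{n}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:highlow} is effective when $r$ is comparable to $nw$.
To use it for thinner slabs, we thicken them to that scale and keep track of $k$-tuples of points.

Call $(w,r)$ \emph{admissible} if $r\geq C_2\max\{nw,h^{2-k}\}$.
Fix an admissible pair, and let
\[
\mathcal E=\{\xi:1\leq|\zeta|<2,\ \nu_w(\xi)\geq r\}.
\]
We may assume that $\mathcal E$ is nonempty.
If $C_2\geq2C_0$, then eq.~(\ref{eqn:packing}) forces $r\leq2C_0nh$.
Set $w_1=c_1r/n$ and $w_2=2(d+3)w_1$.
Choosing first $c_1$ small and then $C_2$ large, we can arrange that
\begin{equation}
\label{eqn:consts}
\sqrt d\,w_1\leq h/2,\qquad C_1nw_2\leq2^{-k}r,\qquad w\leq w_1,\qquad2^dC_0h^{2-k}<2^{-k}r.
\end{equation}

\emph{Step 1: selecting tuples.}
Given $\xi\in\mathcal E$, let $Z_1=S_w(\xi)$ and choose any $z_1\in Z_1$.
Suppose that $z_1,\dots,z_l$ and $Z_l$ have been chosen, with $l<k$, and let $F_l$ be the affine span of these points.
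Choose $z_{l+1}\in Z_l$ so that, with $\rho_l=\operatorname{dist}(z_{l+1},F_l)$, the set
\[
Z_{l+1}=\{x\in Z_l:\operatorname{dist}(x,F_l)\leq\rho_l\}
\]
contains at least half of $Z_l$.
Sorting $Z_l$ by distance to $F_l$ shows that there are at least $\#Z_l/2$ such choices.
The procedure therefore has at least $cr^k$ outcomes $z=(z_1,\dots,z_k)$.

For each outcome, $Z_k$ contains $z_1,\dots,z_k$ and has at least $2^{-k}r$ elements.
Moreover, $\rho_l>h$ for every $l<k$.
Otherwise $2^{-k}r$ points would lie within distance $h$ of an affine subspace of dimension at most $k-2$, contrary to eqs.~(\ref{eqn:packing}) and~(\ref{eqn:consts}).
Let $\mathcal E_z$ be the set of $\xi\in\mathcal E$ for which $z$ is a possible outcome.
Writing $|\cdot|$ for Lebesgue measure on $\R^{d+1}$, we have
\begin{equation}
\label{eqn:tuples}
cr^k|\mathcal E|\leq\sum_z|\mathcal E_z|.
\end{equation}

\emph{Step 2: thickening.}
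Fix $z$ with $\mathcal E_z\neq\emptyset$.
Choose an orthonormal basis $e_1,\dots,e_d$ such that $z_1,\dots,z_{l+1}$ have affine span $z_1+\operatorname{span}(e_1,\dots,e_l)$ for each $l<k$.
Put $\rho_l=\rho_{k-1}$ for $k\leq l\leq d$.
For any $\xi\in\mathcal E_z$, every point $x$ of the associated set $Z_k$ satisfies $|(x-z_1)\cdot e_l|\leq\rho_l$ for all $l$.

Give affine functions the volume-preserving coordinates $\xi_0=\xi(z_1)$ and $\xi_l=\zeta\cdot e_l$.
In these coordinates, define the box
\[
\mathcal D=\{\xi:|\xi_0|\leq w_1,\ |\xi_l|\leq w_1/\rho_l\text{ for }1\leq l\leq d\}.
\]
An element of $\mathcal D$ is bounded by $(d+1)w_1$ on each such $Z_k$, and its gradient has length at most $1/2$ by eq.~(\ref{eqn:consts}).
So if $\xi\in\mathcal E_z$ and $\xi'=(\zeta',\tau')\in\xi+\mathcal D$, then $1/2\leq|\zeta'|<3$ and
\[
|\xi'(x)|\leq2w+(d+1)w_1\leq w_2|\zeta'|\qquad\text{for }x\in Z_k.
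\]
Consequently $\mathcal E_z+\mathcal D$ is contained in
\[
\mathcal E_z'=\big\{\xi':1/2\leq|\zeta'|<3,\ \nu_{w_2}(\xi')\geq2^{-k}r,\ z_1,\dots,z_k\in S_{w_2}(\xi')\big\}.
\]

On the other hand, every $\xi\in\mathcal E_z$ satisfies $|\xi(z_l)|\leq2w$ for all $l$.
This confines $\xi_0$ to an interval of length $4w$.
For $1\leq l<k$, it confines $\xi_l$ to an interval of length $4w/\rho_l$ once $\xi_0,\dots,\xi_{l-1}$ are given.
Thus $\mathcal E_z$ fills at most a fraction $(2w/w_1)^k$ of any translate of $\mathcal D$.
By Fubini's theorem,
\[
|\mathcal E_z|\,|\mathcal D|=\int_{\mathcal E_z'}|\mathcal E_z\cap(\xi'-\mathcal D)|\,d\xi'\leq(2w/w_1)^k\,|\mathcal D|\,|\mathcal E_z'|.
\]
Each $\xi'$ belongs to $\mathcal E_z'$ for at most $\nu_{w_2}(\xi')^k$ tuples.
Summing over $z$ and using eqs.~(\ref{eqn:tuples}) and~(\ref{eqn:polar}), we find
\begin{equation}
\label{eqn:recursion}
\frac{r^{k+1}}{(nw)^k}\,\mu\{\nu_w\geq r\}\leq Cr^{1-k}\int\nu_{w_2}^k\,\one\{\nu_{w_2}\geq2^{-k}r\}\,d\mu.
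\end{equation}

\emph{Step 3: closing the estimate.}
For the given design, let $\Gamma$ be the supremum of the left side of eq.~(\ref{eqn:recursion}) over all admissible pairs.
It is finite, because $r\geq1$, $\nu_{w_2}\leq n$ and $w_2\leq C$.
Let $M\geq1$ be large enough that $(w_2,Mr)$ is admissible.
This condition depends only on $d$ and $c_0$, since $nw_2$ is a fixed multiple of $r$.

Split the integral in eq.~(\ref{eqn:recursion}) at the level $Mr$.
By Lemma~\ref{lem:highlow} and eq.~(\ref{eqn:consts}), the part where $\nu_{w_2}<Mr$ is at most
\[
C(Mr)^{k-2}nw_2\leq CM^{k-2}r^{k-1}.
\]
By the definition of $\Gamma$, the remaining part is at most
\[
\sum_{j\geq0}(2^{j+1}Mr)^k\,\frac{\Gamma(nw_2)^k}{(2^jMr)^{k+1}}\leq\frac{C\Gamma}{M}\,r^{k-1}.
\]
Hence $\Gamma\leq CM^{k-2}+C\Gamma/M$, with $C$ independent of $M$.
Taking $M\geq2C$ gives $\Gamma\leq2CM^{k-2}$, which proves Theorem~\ref{thm:slabs}.\qed

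\end{document}
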